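\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RHT}{\mathrm{RHT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{A short proof of the Gaussian limit for the\\ regularized Hotelling's $T^2$ process in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Li, Aue, Paul, Peng and Wang that, under the null hypothesis, the normalized two-sample ridge-regularized Hotelling's $T^2$ statistic converges to a Gaussian process in the ridge parameter. As in their work, the dimension is proportional to the sample sizes, and the common covariance matrix has a bounded spectrum whose empirical distribution converges. The statistic is reduced to one quadratic form in a resolvent. Deleting one observation then yields a differential equation for the characteristic function, and the resolvent identity supplies the covariance. The same estimates give tightness, the local power, and the limit at a data-driven ridge parameter. No central limit theorem or random matrix limit theorem is invoked. The standardized innovations need only be independent with bounded fourth moments.
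\end{abstract}

\section{Introduction}

This paper concerns the large-sample theory of a test for the equality of two mean vectors, when the dimension $p$ is of the same order as the total sample size $n$. In this regime Hotelling's $T^2$ loses power \cite{BS96}, and it ceases to exist once the sample covariance matrix is singular. Chen et al.\ \cite{CPPW} dealt with this by adding a ridge $\lambda I_p$ to that matrix. Li, Aue, Paul, Peng and Wang \cite{LAPPW} built a two-sample test that combines several values of $\lambda$. Its calibration rests on their main theorem: the normalized regularized Hotelling's $T^2$ (RHT) statistic converges weakly, as a process in $\lambda$, to a Gaussian process. This is Theorem 3.1 of \cite{LAPPW} for normal data, and Theorem 5.1 there extends it to a class of sub-Gaussian laws with zero third moment.

Several routes to such limit theorems are known. The proof in \cite{LAPPW} applies the second-order Poincar\'e inequality of \cite{Cha} to three bilinear forms. It requires gradient and Hessian bounds and a separate computation of means and covariances. Tightness is adapted from Pan and Zhou \cite{PZ}, and the power analysis draws on \cite{EK}. A second route is the martingale framework of \cite{BMP,PZ}. Li, Aue and Paul \cite{LAP} extended it to general linear hypotheses and analytic shrinkage functions, for i.i.d.\ innovations with finite fourth moment. Yang \cite{Yang} treats related resolvent forms through local laws and the method of moments. For symmetric observations one can condition on everything except their signs, as is done for one-sample statistics in \cite{FZW,LPZ}. The model of \cite{LAPPW} need not be symmetric, and for the unregularized statistic \cite{LPZ} removes symmetry by a further truncation and replacement argument.

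The first contribution of this paper is a direct proof of the theorem of \cite{LAPPW}, under hypotheses implied by theirs. The statistic is reduced to $W=\tr(AG)$, where $G$ is a multiple of an $n\times n$ resolvent and $A$ is deterministic. Three observations keep the argument short.
\begin{itemize}
\item[(i)] With the empirical centering that the test actually uses, $A$ has trace zero. Hence no expansion of the mean is needed.
\item[(ii)] One rank-one identity gives both the contribution of an observation to $W$ and the change in $W$ when that observation is deleted. To first order, only a product of two linear forms in the observation survives averaging.
\item[(iii)] These linear forms are, up to small errors, the coordinates of vectors $(G-gI_n)u$, with $u$ the sample contrast and $g$ a scalar. The resolvent identity therefore evaluates the covariance.
\end{itemize}
Only one observation is deleted at a time. There is no truncation, no bound on extreme eigenvalues, and no differentiation with respect to the data. Apart from textbook analysis and linear algebra, the only outside tool is the Efron--Stein inequality.

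The second contribution is a wider statement. The process limit is proved under local alternatives as well, so the results of \cite{LAPPW} on power and on the choice of $\lambda$ become corollaries. The innovations are only assumed to be independent and standardized, with bounded fourth moments. Their laws may all differ.

The devices themselves are classical. The differential equation for the characteristic function is the Stein--Tikhomirov method \cite{Tik}. It was applied to linear eigenvalue statistics in \cite{LP,Shc,GLPP}, and the last of these, on sums of independent rank-one matrices, is the closest in technique. A Woodbury reduction is already used in \cite{LAPPW}, and the one-sample, unregularized form of identity \eqref{eq:exact} below appears in \cite{LPZ}. The first-order estimates in Lemma \ref{lem:first} are of a standard kind \cite{SB,HLNV}, and we prove them in full.

Section \ref{sec:main} states the results under a zero third moment, and Section \ref{sec:skew} removes that condition. Section \ref{sec:disc} comments on scope. Section \ref{sec:proofs} contains the proofs, and the Appendix lists three elementary tools.

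\section{Regularized Hotelling's $T^2$ process}\label{sec:main}

\subsection{Two-sample RHT}

The observations are
\[
X_{ij}=\mu_i+\Sigma^{1/2}Z_{ij}\in\mathbb{R}^p,\qquad j=1,\dots,n_i,\quad i=1,2,
\]
where $\Sigma=\Sigma_p$ is non-negative definite with empirical spectral distribution $H_p$. Put $n=n_1+n_2$, $N=n-2$, $\gamma_n=p/n$ and $\mu=\mu_1-\mu_2$. With $S_n=N^{-1}\sum_{i,j}(X_{ij}-\bar X_i)(X_{ij}-\bar X_i)^T$, let
\[
\RHT(\lambda)=\frac{n_1n_2}{n}(\bar X_1-\bar X_2)^T(S_n+\lambda I_p)^{-1}(\bar X_1-\bar X_2),\qquad\lambda>0.
\]
We use five conditions, of which the first three are those of \cite{LAPPW}.
\begin{itemize}
\item[\textbf{C1}] $\limsup_p\|\Sigma_p\|<\infty$.
\item[\textbf{C2}] $n_1/n\to\kappa\in(0,1)$, and $\sqrt n\,|\gamma_n-\gamma|\to0$ for some $\gamma\in(0,\infty)$.
\item[\textbf{C3}] $\sqrt n\,\|H_p-H\|_\infty\to0$ for a distribution $H$ that is not the point mass at $0$.
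\item[\textbf{C4}] The entries $z_{ijk}$ of the vectors $Z_{ij}$ are independent, with $\E z_{ijk}=0$, $\E z_{ijk}^2=1$ and $\E z_{ijk}^4\le K$ for a constant $K$. Their laws may depend on $i,j,k$ and $n$.
\item[\textbf{C5}] $\E z_{ijk}^3=0$.
\end{itemize}

\begin{remark}\rm
Conditions C4 and C5 cover both models of \cite{LAPPW}. There $z_{ijk}$ is standardized, has zero third moment, and has the law of $f(\zeta)$ with $\zeta$ standard normal and $|f'|\le c_1$. If $\tilde\zeta$ is an independent copy of $\zeta$, then $\E z_{ijk}^4\le\E\{f(\zeta)-f(\tilde\zeta)\}^4\le12c_1^4$.
\end{remark}

All limiting quantities can be written in terms of one function. For $\lambda>0$, let $g=g(\lambda)\in(0,1)$ solve
\begin{equation}\label{eq:MP}
\Psi(g)=1,\qquad \Psi(x)=x+\gamma\int\frac{x\tau}{x\tau+\lambda}\,dH(\tau).
\end{equation}
Since $\Psi(0)=0$, $\Psi(1)>1$ and $\Psi$ has slope at least $1$, the solution exists, is unique, and is smooth in $\lambda$. Equation \eqref{eq:MP} is the Mar\v{c}enko--Pastur equation at $-\lambda$. In the notation of \cite{LAPPW}, $g=1-\gamma+\gamma\lambda m_F(-\lambda)$. The empirical version of $g$ is
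\[
\hat g(\lambda)=1-\gamma_n+n^{-1}\lambda\tr(S_n+\lambda I_p)^{-1}.
\]
Throughout, a dot denotes the derivative in $\lambda$. Define
\[
c(\lambda,\lambda')=\frac{\lambda'g(\lambda)-\lambda g(\lambda')}{\lambda'-\lambda}-g(\lambda)g(\lambda')\quad(\lambda\ne\lambda'),\qquad
c(\lambda,\lambda)=g-\lambda\dot g-g^2.
\]
The centering and scaling constants of \cite{LAPPW} are then given by
\begin{equation}\label{eq:Theta}
\gamma\Theta_1(\lambda)=\frac1g-1,\qquad
\gamma\Theta_2(\lambda)=\frac{g-\lambda\dot g-g^2}{g^4}.
\end{equation}
To see that $\Theta_2>0$, put $\psi=g\tau/(g\tau+\lambda)$ and differentiate \eqref{eq:MP}. This gives $g-\lambda\dot g=g^2/(1-\gamma\int\psi^2dH)$, and $0<\gamma\int\psi^2dH\le\gamma\int\psi\,dH=1-g<1$.

Replacing $(\gamma,g)$ by $(\gamma_n,\hat g)$ in \eqref{eq:Theta} defines $\hat\Theta_1$ and $\hat\Theta_2$. The normalized statistic is
\begin{equation}\label{eq:T}
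T_{n,p}(\lambda)=\sqrt p\,\frac{p^{-1}\RHT(\lambda)-\hat\Theta_1(\lambda)}{\{2\hat\Theta_2(\lambda)\}^{1/2}}
=\sqrt n\,\frac{1+n^{-1}\RHT(\lambda)-1/\hat g(\lambda)}{\{2\gamma_n\hat\Theta_2(\lambda)\}^{1/2}}.
\end{equation}
Quantities that involve division by $\hat\Theta_2$ may be defined arbitrarily when $S_n=0$, an event whose probability tends to zero.

\subsection{Weak convergence}

Fix $0<\underline\lambda<\overline\lambda<\infty$. Let
\[
D_p(-\lambda)=\{g(\lambda)\Sigma+\lambda I_p\}^{-1},\qquad
\Delta_n(\lambda)=\kappa(1-\kappa)\frac{\sqrt n\,\mu^TD_p(-\lambda)\mu}{\{2\gamma\Theta_2(\lambda)\}^{1/2}}.
\]

\begin{theorem}\label{thm:main}
Assume \textbf{C1}--\textbf{C5}, and let $\mu$ be deterministic with $\sqrt n\,\|\mu\|^2=O(1)$. Then $T_{n,p}-\Delta_n$ converges weakly in $C[\underline\lambda,\overline\lambda]$ to a centered Gaussian process with unit variance and covariance
\begin{equation}\label{eq:Gamma}
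\Gamma(\lambda,\lambda')=\{1+\gamma\Theta_1(\lambda)\}\{1+\gamma\Theta_1(\lambda')\}
\frac{\lambda'\Theta_1(\lambda')-\lambda\Theta_1(\lambda)}{(\lambda'-\lambda)\{\Theta_2(\lambda)\Theta_2(\lambda')\}^{1/2}},\qquad\lambda\ne\lambda'.
\end{equation}
\end{theorem}

Under the null hypothesis $\Delta_n=0$, and convergence in $C[\underline\lambda,\overline\lambda]$ implies convergence in the Skorohod space. Theorem \ref{thm:main} thus contains Theorem 3.1 of \cite{LAPPW} and its sub-Gaussian extension.

\subsection{Asymptotic power}

Let $\Phi$ be the standard normal distribution function, $\xi_\alpha=\Phi^{-1}(1-\alpha)$, and $\beta_n(\mu,\lambda)=\mathbb{P}_\mu\{T_{n,p}(\lambda)>\xi_\alpha\}$. The priors considered in \cite{LAPPW} have the following form.
\begin{itemize}
\item[\textbf{PA}] $\mu=n^{-1/4}p^{-1/2}B\nu$, where $B$ is a deterministic $p\times p$ matrix with $\|B\|=O(1)$. The coordinates of $\nu$ are independent, with mean $0$, variance $1$ and fourth moments at most $p^{c_\nu}$ for some $c_\nu\in(0,1)$.
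\end{itemize}
The next result contains Theorems 2.1 and 2.2 of \cite{LAPPW}.

\begin{corollary}\label{cor:power}
Assume \textbf{C1}--\textbf{C5} and fix $\lambda>0$. If $\mu$ is deterministic and $\sqrt n\,\mu^TD_p(-\lambda)\mu\to q<\infty$, then
\[
\beta_n(\mu,\lambda)\to\Phi\Big(-\xi_\alpha+\frac{\kappa(1-\kappa)\,q}{\{2\gamma\Theta_2(\lambda)\}^{1/2}}\Big).
\]
If instead $\mu$ follows \textbf{PA} and $p^{-1}\tr\{D_p(-\lambda)BB^T\}\to q$, the same limit holds in $L^1$ of the prior.
\end{corollary}

\subsection{Data-driven selection of $\lambda$}

For weights $(\pi_0,\pi_1,\pi_2)$ and $\phi_1=\int\tau\,dH(\tau)$, the selection criterion of \cite{LAPPW} is
\[
Q(\lambda)=\frac{\pi_0(g-1+\gamma)/(\gamma\lambda)+\pi_1\Theta_1+\pi_2(1+\gamma\Theta_1)(\phi_1-\lambda\Theta_1)}{(\gamma\Theta_2)^{1/2}}.
\]
Its estimate $\hat Q_n$ is obtained by replacing $(\gamma,g,\phi_1)$ with $(\gamma_n,\hat g,p^{-1}\tr S_n)$. The next result contains Theorem 2.3 of \cite{LAPPW}.

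\begin{corollary}\label{cor:lambda}
Assume \textbf{C1}--\textbf{C5}. Let $\lambda_\infty$ be a local maximizer of $Q$ on $[\underline\lambda,\overline\lambda]$ such that either $\ddot Q(\lambda_\infty)<0$, or $\lambda_\infty$ is an endpoint and $\dot Q(\lambda_\infty)\ne0$. Then $\hat Q_n$ has local maximizers $\lambda_n$ on this interval with $\lambda_n-\lambda_\infty=O_P(n^{-1/4})$. Moreover, $T_{n,p}(\lambda_n)-T_{n,p}(\lambda_\infty)\to0$ in probability, both when $\sqrt n\,\|\mu\|^2=O(1)$ and under \textbf{PA}. In particular, $T_{n,p}(\lambda_n)$ is asymptotically standard normal when $\mu=0$, and the two tests have the same asymptotic local power.
\end{corollary}

\section{Extension to skewed distributions}\label{sec:skew}

Condition C5 is used at one point of the proof, where it makes two conditional expectations vanish. Without it they are still negligible.

\begin{theorem}\label{thm:skew}
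Theorem \ref{thm:main} and Corollaries \ref{cor:power} and \ref{cor:lambda} hold under \textbf{C1}--\textbf{C4} alone.
\end{theorem}

The extra argument is in Section \ref{sec:pfskew}. It is not needed to recover the theorems of \cite{LAPPW}.

\section{Discussion}\label{sec:disc}

The proof uses the ridge in an essential way. On the half-plane $\operatorname{Re}\lambda>0$, every resolvent that occurs has a deterministic bound, as does its product with the data matrix. No exceptional events arise, and tightness follows from a pointwise second-moment bound through Cauchy's formula. For the same reason, the argument as written does not reach $\lambda=0$ or the general shrinkage functions of \cite{LAP}. That fourth moments suffice at a fixed $\lambda$ was shown in \cite{LAP} for i.i.d.\ innovations.

We do not revisit the minimax statement in Proposition 2.1 of \cite{LAPPW}. It concerns the deterministic function $Q$, and the law of the data enters it only through Corollary \ref{cor:power}.

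\section{Proofs of the main results}\label{sec:proofs}

List the vectors $N^{-1/2}\Sigma^{1/2}Z_{ij}$, those of the first sample first, as the columns $y_1,\dots,y_n$ of a matrix $Y$. From now on $i$ and $j$ index these columns. For complex $\lambda$ with $\operatorname{Re}\lambda>0$, put
\[
R=(YY^T+\lambda I_p)^{-1},\qquad G=I_n-Y^TRY=\lambda(Y^TY+\lambda I_n)^{-1}.
\]
Call a deterministic unit vector $u\in\mathbb{R}^n$ \emph{flat} if $\max_i|u_i|=O(n^{-1/2})$. For a flat $u$, we study
\[
W(\lambda)=\sqrt n\,(u^TGu-n^{-1}\tr G)=\tr(AG),\qquad A=\sqrt n\,(uu^T-n^{-1}I_n).
\]
Note that $\tr A=0$ and $A_{ii}=O(n^{-1/2})$. Since $YY^T-S_n$ has rank at most two, so does the bounded matrix $R-(S_n+\lambda I_p)^{-1}$. Hence
\begin{equation}\label{eq:trace}
n^{-1}\tr G=1-\gamma_n+n^{-1}\lambda\tr R=\hat g+O(n^{-1}).
\end{equation}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Constants $C$ and $O(\cdot)$ terms are uniform in $n$, in the indices, and in $\lambda$ on compact subsets of the half-plane.

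\subsection{Deleting one observation}

Let $Y_i$ be $Y$ with its $i$th column set to zero, let $R_i=(Y_iY_i^T+\lambda I_p)^{-1}$, and let $\E_i$ denote expectation over $y_i$ alone. The singular value decomposition gives $\|G\|\le1$ and shows that $R$, $RY$, $R_i$ and $R_iY_i$ have norms at most $C$. Define
\[
b=RYu,\qquad b_i=R_iY_iu,\qquad s_i=-Y_i^TR_iy_i,\qquad t_i=u^Ts_i=-b_i^Ty_i.
\]
The $i$th coordinate of $s_i$ is zero. Writing $Y=Y_i+y_ie_i^T$, with $e_i$ the $i$th coordinate vector, the Sherman--Morrison formula gives
\begin{gather}
G_{ii}=(1+y_i^TR_iy_i)^{-1},\qquad Ry_i=G_{ii}R_iy_i,\nonumber\\
R-R_i=-G_{ii}R_iy_iy_i^TR_i,\qquad b-b_i=(u_i+t_i)Ry_i,\label{eq:SM}\\
Ge_i=G_{ii}(e_i+s_i),\qquad G-G^{(i)}=G_{ii}(e_i+s_i)(e_i+s_i)^T,\label{eq:rank}
\end{gather}
where $G^{(i)}=I_n-e_ie_i^T-Y_i^TR_iY_i$ does not depend on $y_i$. Put also
\[
g_i=\{1+N^{-1}\tr(\Sigma R_i)\}^{-1},\qquad \epsilon_i=y_i^TR_iy_i-N^{-1}\tr(\Sigma R_i).
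\]
Both $1/G_{ii}$ and $1/g_i$ have real part at least $1$, and $R_i-R_j$ has rank at most two. Therefore
\begin{equation}\label{eq:gi}
|G_{ii}|\le1,\qquad|g_i|\le1,\qquad G_{ii}-g_i=-g_iG_{ii}\epsilon_i,\qquad|g_i-g_j|\le C/n.
\end{equation}

We now apply \eqref{eq:rank} to $W$. Let $W^{(i)}=\tr(AG^{(i)})$ and
\[
\ell_i=e_i^TAs_i=\sqrt n\,u_it_i,\qquad r_i=A_{ii}+s_i^TAs_i=A_{ii}+\sqrt n\,t_i^2-n^{-1/2}s_i^Ts_i.
\]
Thus $\ell_i$ is linear in $y_i$, while $\epsilon_i$ and $r_i$ are each a quadratic form in $y_i$ plus a term free of $y_i$. The second identity in \eqref{eq:rank} gives
\begin{equation}\label{eq:incr}
W-W^{(i)}=G_{ii}(2\ell_i+r_i).
\end{equation}
The first gives $W=\sum_iG_{ii}(A_{ii}+\ell_i)$. Because $\tr A=0$, we have $\sum_ig_iA_{ii}=\sum_i(g_i-g_1)A_{ii}=O(n^{-1/2})$, and so
\begin{equation}\label{eq:sum}
W=\sum_iw_i+O(n^{-1/2}),\qquad w_i=g_i\ell_i+(G_{ii}-g_i)(A_{ii}+\ell_i).
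\end{equation}

By Lemma \ref{lem:mom}, $\E_i|v^Ty_i|^4\le Cn^{-2}\|v\|^4$ whenever $v$ is free of $y_i$. Together with the quadratic form bound of that lemma, this yields
\begin{equation}\label{eq:size}
\|t_i\|_4+\|\ell_i\|_4+\|\epsilon_i\|_2+\|r_i\|_2\le Cn^{-1/2}.
\end{equation}
For deterministic unit vectors $v,\tilde v\in\mathbb{C}^p$, the same bound, \eqref{eq:SM} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:small}
\E_i|v^T(R-R_i)\tilde v|^2+\E_i|v^T(b-b_i)|^2\le Cn^{-2}.
\end{equation}

\begin{lemma}\label{lem:first}
Assume \textbf{C1}--\textbf{C4}. Let $\bar g=\E g_1$, let $u$ be flat, and let $v\in\mathbb{R}^p$ be a deterministic unit vector. Then each of
\begin{equation}\label{eq:five}
G_{ii}-\bar g,\qquad\hat g-\bar g,\qquad u^TGu-\bar g,\qquad v^TRYu,\qquad v^T\{R-(\bar g\Sigma+\lambda I_p)^{-1}\}v
\end{equation}
has $L^2$ norm $O(n^{-1/2})$, and $\|W\|_2=O(1)$. On compact subsets of $(0,\infty)$, $\bar g-g=O(n^{-1/2})$, and the first two derivatives of $\bar g-g$ are $O(n^{-1/4})$.
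\end{lemma}

\noindent\textit{Proof.}
All variance bounds come from Lemma \ref{lem:ES}. Since $g_j$ is free of $y_j$, the variance of $g_1$ is at most $\sum_j\E|g_1-g_j|^2\le C/n$. With \eqref{eq:gi} and \eqref{eq:size}, this bounds the first quantity in \eqref{eq:five}. Averaging over $i$ and using \eqref{eq:trace} bounds the second.

By \eqref{eq:incr} and \eqref{eq:size}, $W$ has bounded variance. Since $\E_i\ell_i=0$, we have $|\E w_i|\le C/n$, so $W$ has bounded mean by \eqref{eq:sum}. This bounds $\|W\|_2$ and hence the third quantity.

By \eqref{eq:small}, the last two quantities have variance $O(1/n)$. The mean of the fourth is $\sum_iu_i\E[(G_{ii}-g_i)v^TR_iy_i]=O(n^{-1/2})$. For the fifth, take expectations in $I_p-\lambda R=\sum_iG_{ii}R_iy_iy_i^T$. Tested against deterministic unit vectors, the expectation of each summand changes by $O(n^{-3/2})$ when $G_{ii}$ is replaced by $\bar g$, by H\"older's inequality. Also $\E_i[y_iy_i^T]=\Sigma/N$, and $\|\E R_i-\E R\|\le C/n$ by \eqref{eq:small}. Hence, in operator norm,
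\[
(\E R)(\bar g\Sigma+\lambda I_p)=I_p+O(n^{-1/2}).
\]
As $\operatorname{Re}\bar g\ge0$, the matrix $\bar g\Sigma+\lambda I_p$ has a bounded inverse, and so $\E R=(\bar g\Sigma+\lambda I_p)^{-1}+O(n^{-1/2})$.

For real $\lambda$ we have $\bar g\in(0,1]$. Insert the last estimate into the expectation of \eqref{eq:trace} and use C2 and C3. This gives $\Psi(\bar g)=1+O(n^{-1/2})$, so $\bar g-g=O(n^{-1/2})$ because $\Psi$ has slope at least $1$. Finally, $\bar g$ is analytic and bounded by $1$, so $\bar g-g$ has locally bounded derivatives up to order four. Its first two derivatives therefore differ by $O(h^2)$ from the central difference quotients with step $h$, which are $O(n^{-1/2}h^{-2})$. Take $h=n^{-1/8}$.\hfill$\square$

\medskip
The functions in \eqref{eq:five} and $W$ are analytic in $\lambda$, so Lemma \ref{lem:cauchy} applies. It shows that $W$ is tight in $C[\underline\lambda,\overline\lambda]$ and that the quantities in \eqref{eq:five} are $O_P(n^{-1/2})$ uniformly on $[\underline\lambda,\overline\lambda]$. It also shows that, uniformly on this interval,
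\begin{equation}\label{eq:unif}
\partial_\lambda^m(\hat g-g)=O_P(n^{-1/4}),\qquad\partial_\lambda^m(u^TGu-g)=O_P(n^{-1/4}),\qquad m=0,1,2.
\end{equation}

\subsection{Proof of asymptotic normality}

\begin{proposition}\label{prop:clt}
Under \textbf{C1}--\textbf{C5}, for flat $u$, the process $W$ converges weakly in $C[\underline\lambda,\overline\lambda]$ to a centered Gaussian process with covariance $2c(\lambda,\lambda')$.
\end{proposition}

\noindent\textit{Proof.}
Only the finite-dimensional distributions remain. Fix a finite set $\Lambda\subset[\underline\lambda,\overline\lambda]$ and real coefficients $a_\lambda$. For $\theta$ in a bounded interval, let
\[
F=\exp\Big\{\imath\theta\sum_{\lambda\in\Lambda}a_\lambda W(\lambda)\Big\},\qquad\varphi_n(\theta)=\E F,
\]
and define $F_i$ in the same way from $W^{(i)}$. Below, unprimed quantities are evaluated at $\lambda\in\Lambda$ and primed ones at $\lambda'\in\Lambda$. All error terms are uniform in $\theta$.

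\smallskip
\textit{Step 1: expansion in one observation.}
Let $\rho_i$ be the sum over $\Lambda$ of $|\epsilon_i|+|\ell_i|+|r_i|$, so that $\|\rho_i\|_2\le Cn^{-1/2}$. By \eqref{eq:gi} and \eqref{eq:incr},
\begin{align*}
F&=F_i+\imath\theta F_i\sum_{\lambda'}a_{\lambda'}g_i'(2\ell_i'+r_i')+O(\rho_i^{3/2}),\\
(G_{ii}-g_i)F&=-g_i^2\epsilon_iF_i+O(\rho_i^{3/2}),
\end{align*}
since each remainder is at most $C\min(\rho_i,\rho_i^2)$. Multiply the first line by $g_i\ell_i$ and the second by $A_{ii}+\ell_i$, and add. By H\"older's inequality, the remainders have expectation at most
\[
C(|A_{ii}|+\|\ell_i\|_4)\|\rho_i\|_2^{3/2}\le Cn^{-5/4}.
\]
The bounded factors $F_i$, $g_i$ and $g_i'$ are free of $y_i$, and $\E_i\ell_i=\E_i\epsilon_i=0$. Under C5, linear forms in $y_i$ are uncorrelated with quadratic forms (Lemma \ref{lem:mom}), so
\begin{equation}\label{eq:odd}
\E_i[\ell_i\epsilon_i]=0,\qquad\E_i[\ell_ir_i']=0.
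\end{equation}
Only the products $\ell_i\ell_i'=nu_i^2t_it_i'$ survive:
\begin{equation}\label{eq:stein}
\E[w_iF]=2\imath\theta\,u_i^2\sum_{\lambda'}a_{\lambda'}c_i(\lambda,\lambda')+O(n^{-5/4}),\qquad c_i(\lambda,\lambda')=n\,\E[F_ig_ig_i't_it_i'].
\end{equation}

\textit{Step 2: the covariance.}
We show that the $c_i$ are nearly equal, and then compute their average. We have $\E_i[t_it_i']=b_i^T\Sigma b_i'/N$. The vectors $b$ and $b_i$ are bounded, and $\|b-b_i\|\le C|u_i+t_i|$ by \eqref{eq:SM}, since $\|Ry_i\|\le\|RY\|$. Also $\|F-F_i\|_2+\|g_i-g\|_2=O(n^{-1/2})$. Hence
\[
c_i=gg'\,\E[F\,b^T\Sigma b']+O(n^{-1/2}),
\]
and the main term does not depend on $i$.

By \eqref{eq:rank}, the $i$th coordinate of $(G-gI_n)u$ is
\[
g_it_i+(G_{ii}-g_i)t_i+(G_{ii}-g)u_i.
\]
The last two terms are $O(n^{-3/4})$ in $L^2$, because $\E|G_{ii}-g_i|^4\le4\E|\epsilon_i|^2\le C/n$. It follows that
\[
\frac1n\sum_ic_i=\E\big[F\,u^T(G-gI_n)(G'-g'I_n)u\big]+O(n^{-1/4}).
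\]
The resolvent identity reads $GG'=(\lambda'G-\lambda G')/(\lambda'-\lambda)$ for $\lambda\ne\lambda'$, and $G^2=G-\lambda\dot G$. So, by \eqref{eq:unif}, the bounded variable $u^T(G-gI_n)(G'-g'I_n)u$ converges in probability to $c(\lambda,\lambda')$. We conclude that $c_i(\lambda,\lambda')=c(\lambda,\lambda')\varphi_n(\theta)+o(1)$, uniformly in $i$.

\smallskip
\textit{Step 3: the differential equation.}
Sum \eqref{eq:stein} over $i$, using \eqref{eq:sum} and $\sum_iu_i^2=1$. With $\sigma^2=2\sum_{\lambda,\lambda'}a_\lambda a_{\lambda'}c(\lambda,\lambda')$, we get
\[
\frac{d\varphi_n}{d\theta}=\imath\sum_\lambda a_\lambda\E[W(\lambda)F]=-\sigma^2\theta\,\varphi_n(\theta)+o(1).
\]
Thus the derivative of $e^{\sigma^2\theta^2/2}\varphi_n(\theta)$ tends to zero locally uniformly. Since $\varphi_n(0)=1$, we obtain $\varphi_n(\theta)\to e^{-\sigma^2\theta^2/2}$, and L\'evy's continuity theorem finishes the proof.\hfill$\square$

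\subsection{Proof of Theorem \ref{thm:main}}

Take the orthogonal flat vectors
\[
u=\Big(\frac{n_1n_2}{n}\Big)^{1/2}\big(n_1^{-1}\mathbf{1}_{n_1}^T,\,-n_2^{-1}\mathbf{1}_{n_2}^T\big)^T,\qquad\tilde u=n^{-1/2}\mathbf{1}_n.
\]
Put $V=(u,\tilde u)$, $U=YV$, $e=(1,0)^T$ and $\delta=\{n_1n_2/(nN)\}^{1/2}\mu$. Then
\[
S_n=YY^T-UU^T,\qquad N^{-1}\RHT(\lambda)=(Ue+\delta)^T(S_n+\lambda I_p)^{-1}(Ue+\delta).
\]
For $\lambda>0$, the $2\times2$ matrix $J=V^TGV=I_2-U^TRU$ is positive definite, and Woodbury's identity gives $(S_n+\lambda I_p)^{-1}=R+RUJ^{-1}U^TR$. With $h=U^TR\delta$ we have $U^TR(Ue+\delta)=e+h-Je$. Expanding yields the exact identity
\begin{equation}\label{eq:exact}
1+N^{-1}\RHT(\lambda)=(e+h)^TJ^{-1}(e+h)+\delta^TR\delta.
\end{equation}

All estimates that follow are uniform on $[\underline\lambda,\overline\lambda]$. Apply the uniform form of Lemma \ref{lem:first} to $u$, $\tilde u$ and $(u+\tilde u)/\sqrt2$, and recall that $\|\delta\|=O(n^{-1/4})$. This gives
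\[
J=\hat gI_2+O_P(n^{-1/2}),\qquad h=O_P(n^{-3/4}),\qquad\delta^TR\delta=\delta^TD_p(-\lambda)\delta+O_P(n^{-1}).
\]
Moreover, $J_{11}=\hat g+n^{-1/2}W+O(n^{-1})$ by \eqref{eq:trace}, and $\hat g\to g>0$ by \eqref{eq:unif}. Expand $J^{-1}$ to first order in \eqref{eq:exact}, and replace $N$ by $n$ at a cost of $O_P(n^{-1})$:
\[
\sqrt n\,\Big\{1+\frac{\RHT(\lambda)}{n}-\frac1{\hat g}\Big\}=-\frac{W(\lambda)}{g^2}+\kappa(1-\kappa)\sqrt n\,\mu^TD_p(-\lambda)\mu+o_P(1).
\]
By \eqref{eq:unif} again, $\gamma_n\hat\Theta_2$ converges in probability to $\gamma\Theta_2=c(\lambda,\lambda)/g^4$, which is continuous and positive. So \eqref{eq:T} becomes
\[
T_{n,p}(\lambda)-\Delta_n(\lambda)=-\frac{W(\lambda)}{\{2c(\lambda,\lambda)\}^{1/2}}+o_P(1).
\]
By Proposition \ref{prop:clt}, the limit is centered Gaussian with covariance $c(\lambda,\lambda')/\{c(\lambda,\lambda)c(\lambda',\lambda')\}^{1/2}$. Substituting \eqref{eq:Theta} into \eqref{eq:Gamma} shows that this equals $\Gamma(\lambda,\lambda')$.\hfill$\square$

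\subsection{Proof of Corollary \ref{cor:power}}

Theorem \ref{thm:main} holds along every sequence with $\sqrt n\,\|\mu\|^2$ bounded, and $\Phi$ is continuous. Hence, for each $M<\infty$,
\[
\sup_{\sqrt n\|\mu\|^2\le M}\big|\beta_n(\mu,\lambda)-\Phi\{-\xi_\alpha+\Delta_n(\lambda)\}\big|\to0.
\]
The first claim follows, since $\|\mu\|^2\le(\|\Sigma\|+\lambda)\mu^TD_p(-\lambda)\mu$. Under PA, $\sqrt n\,\|\mu\|^2$ has bounded mean. The variable $\sqrt n\,\mu^TD_p(-\lambda)\mu$ has mean $p^{-1}\tr\{D_p(-\lambda)BB^T\}$, and its variance is $O(p^{c_\nu-1})$ by Lemma \ref{lem:mom}. So $\beta_n(\mu,\lambda)$ converges to the stated limit in prior probability. Being bounded, it converges in $L^1$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:lambda}}

We have $\tr S_n=\sum_i\|y_i\|^2-\tr(UU^T)$. The sum has mean $(n/N)\tr\Sigma$ and bounded variance, and $\E\tr(UU^T)=2N^{-1}\tr\Sigma$. Thus $p^{-1}\tr S_n=\phi_1+O_P(n^{-1/2})$ by C1 and C3. The derivative $\dot Q$ is a smooth function of $(\lambda,\gamma,\phi_1,g,\dot g,\ddot g)$, and $\partial_\lambda\hat Q_n$ is the same function of the empirical versions. By \eqref{eq:unif},
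\[
\eta_n:=\sup_{[\underline\lambda,\overline\lambda]}|\partial_\lambda(\hat Q_n-Q)|=O_P(n^{-1/4}).
\]
Under either hypothesis on $\lambda_\infty$, there are $a>0$ and a closed interval $\mathcal I$, a neighborhood of $\lambda_\infty$ relative to $[\underline\lambda,\overline\lambda]$, on which $Q(\lambda)\le Q(\lambda_\infty)-a(\lambda-\lambda_\infty)^2$. Let $\lambda_n$ be the smallest maximizer of $\hat Q_n$ on $\mathcal I$. Then
\[
a(\lambda_n-\lambda_\infty)^2\le(\hat Q_n-Q)(\lambda_n)-(\hat Q_n-Q)(\lambda_\infty)\le\eta_n|\lambda_n-\lambda_\infty|,
\]
which gives the rate. With probability tending to one, $\lambda_n$ is interior to $\mathcal I$ relative to $[\underline\lambda,\overline\lambda]$, and is therefore a local maximizer. Otherwise replace it by the smallest global maximizer.

If $\sqrt n\,\|\mu\|^2$ is bounded, then $T_{n,p}-\Delta_n$ is tight and the functions $\Delta_n$ are uniformly Lipschitz. Hence $T_{n,p}(\lambda_n)-T_{n,p}(\lambda_\infty)\to0$ in probability. This holds along every such sequence, so it is uniform over $\sqrt n\,\|\mu\|^2\le M$. It therefore holds under PA as well.\hfill$\square$

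\subsection{Proof of Theorem \ref{thm:skew}}\label{sec:pfskew}

Condition C5 was used only in \eqref{eq:odd}. Since $\ell_i=\sqrt n\,u_it_i$, equation \eqref{eq:stein} remains valid once we show that $\E_i[t_i\epsilon_i]$ and $\E_i[t_ir_i']$ are $O(n^{-5/4})$ in $L^1$, for real $\lambda$ and $\lambda'$. Put $x=\Sigma^{1/2}b$, $x^{(i)}=\Sigma^{1/2}b_i$ and $M^{(i)}=\Sigma^{1/2}R_i\Sigma^{1/2}$. Let $\omega_{ik}$ be the third moment of the $k$th innovation in column $i$. These moments are bounded by C4.

By Lemma \ref{lem:mom},
\[
\E_i[t_i\epsilon_i]=-N^{-3/2}\sum_k\omega_{ik}x_k^{(i)}M^{(i)}_{kk}.
\]
Lemma \ref{lem:first} and \eqref{eq:small} show that $M^{(i)}_{kk}$ has variance $O(1/n)$, and that $\|v^Tx^{(i)}\|_2\le Cn^{-1/2}\|v\|$ for deterministic $v$. Split $M^{(i)}_{kk}$ into its mean and its centered part. The means contribute to the sum a term $v^Tx^{(i)}$ with $\|v\|\le C\sqrt n$, which is $O(1)$ in $L^1$. The centered parts contribute $O(1)$ in $L^1$ by the Cauchy--Schwarz inequality, as $\|x^{(i)}\|\le C$. Thus $\|\E_i[t_i\epsilon_i]\|_1=O(n^{-3/2})$.

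Next, $\|s_i'\|^2$ is a quadratic form in $y_i$ with a bounded matrix, so its conditional variance is $O(1/n)$. By Lemma \ref{lem:mom} again,
\[
|\E_i[t_ir_i']|\le\sqrt n\,|\E_i[t_i(t_i')^2]|+Cn^{-3/2}\le Cn^{-1}\max_k|x_k^{(i)}|+Cn^{-3/2}.
\]
Since $\|x-x^{(i)}\|\le C|u_i+t_i|$, it suffices to prove that $\E\max_k|x_k|=O(n^{-1/4})$. Put $d_{ik}=x_k-x_k^{(i)}$. Then $\E_id_{ik}^2\le Cn^{-2}$ by \eqref{eq:small}, and $\E\sum_kd_{ik}^4\le C\E(u_i+t_i)^4\le Cn^{-2}$. Also $\E x_k^2\le C/n$ by Lemma \ref{lem:first}. Applying Lemma \ref{lem:ES} to $x_k^2$ gives
\[
\sum_k\E x_k^4\le\sum_k(\E x_k^2)^2+\sum_{i,k}\E\big[8(x_k^{(i)})^2d_{ik}^2+2d_{ik}^4\big]\le\frac Cn.
\]
Hence $\E\max_k|x_k|\le(C/n)^{1/4}$, as required.\hfill$\square$

\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix}
\subsection*{Technical tools}

\begin{lemma}\label{lem:mom}
Let $Z$ have independent real entries $z_k$ with mean $0$, variance $1$ and fourth moments at most $K$. For a deterministic vector $v$ and a deterministic matrix $M=M^T$, both possibly complex,
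\begin{gather*}
\E|v^TZ|^4\le3K\|v\|^4,\qquad\E|Z^TMZ-\tr M|^2\le2K\sum_{k,l}|M_{kl}|^2,\\
\E[(v^TZ)(Z^TMZ)]=\sum_kv_kM_{kk}\E z_k^3.
\end{gather*}
\end{lemma}
To prove this, expand the products and discard the terms in which some index occurs only once.

\begin{lemma}[Efron--Stein inequality; {\cite[Theorem 3.1]{BLM}}]\label{lem:ES}
Let $f,f_1,\dots,f_n$ be square-integrable functions of independent random vectors $y_1,\dots,y_n$, with $f_i$ free of $y_i$. Then $\E|f-\E f|^2\le\sum_i\E|f-f_i|^2$.
\end{lemma}
The complex case follows by treating real and imaginary parts separately.

\begin{lemma}\label{lem:cauchy}
Let $f_n$ be random analytic functions on $\operatorname{Re}\lambda>0$, and let $\mathcal C$ be a fixed circle in this half-plane with $[\underline\lambda,\overline\lambda]$ in its interior. For each $m\ge0$,
\[
\E\sup_{[\underline\lambda,\overline\lambda]}|\partial_\lambda^mf_n|\le C_m\sup_{\lambda\in\mathcal C}\E|f_n(\lambda)|.
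\]
If the right side is bounded in $n$, then $(f_n)$ is tight in $C[\underline\lambda,\overline\lambda]$.
\end{lemma}
The bound follows from Cauchy's integral formula and Fubini's theorem. Tightness follows from the cases $m=0,1$, Markov's inequality and the Arzel\`a--Ascoli theorem.

\end{document}
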